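\documentclass[conference,a4paper]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\newcommand{\E}{\mathbb{E}}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}{Lemma}

\begin{document}

\title{Minimum Age of Information Penalty over All Causal Codes: The Exact Growth Rate for Mild Exponential Penalties}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study the smallest average age of information (AoI) penalty $\beta(e^{\alpha\Delta}-1)$ that any causal code can achieve when $L$-nat status updates cross a noisy channel without feedback. We assume ideal error detection and an update generation rate above $\alpha$. The channel is a symmetric discrete memoryless channel with positive dispersion, or a Gaussian channel with a short-term power constraint. Under explicit conditions that hold for all sufficiently small $\alpha>0$, we prove that the minimum penalty is $\exp\{(\alpha/R+\rho)L+o(L)\}$. Here $R$ is the rate at which the sphere-packing exponent equals $\alpha$, and $\rho$ is the point at which Gallager's function equals $\alpha$. Sending one packet at a time at rate $R$, and decoding as symbols arrive, attains this growth rate. No form of preemption, interleaving, superposition, or coding across updates improves it. We also show that some restriction on $\alpha$ is necessary: for steep penalties on large-alphabet erasure channels, a layered code reduces the growth rate by an arbitrarily large factor.
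\end{abstract}

\section{Introduction}

Remote monitoring and control depend on recent measurements, and the age of information (AoI) quantifies how old the receiver's newest measurement is \cite{Kaul}. The harm caused by old data is often non-linear in the age \cite{Sun}. For example, the estimation error of an unstable plant grows exponentially with it \cite{Klugel}. The $\alpha$-$\beta$ penalty of \cite{Hu} with $\alpha,\beta>0$ models this situation. Under such a penalty, rare runs of bad channel behavior can dominate the average.

Tang, Yang, Zhou, and Lee \cite{Tang} computed this penalty for short packets under three packet management strategies: non-preemption with no buffer (NPNB), non-preemption with one buffer (NPOB), and preemption. They observed numerically that the best coding rate falls as $\alpha$ grows, and they interpreted $\alpha$ as a reliability requirement. Recently, Wegener and Jorswieck \cite{Wegener} showed that alternating between the blocklengths of a finite set can lower the exponential AoI without feedback, and gave sufficient conditions for a constant schedule to be the best schedule. In both works, each packet carries one update and is decoded on its own when it ends.

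The effect of channel coding on the linear AoI was analyzed for erasure channels in \cite{Yates,Najm}. In particular, \cite{Najm} posed the minimization over all codes, solved it when an update fits in one channel symbol, and treated linear block codes otherwise. For a stream in which every bit must be decoded, the sphere-packing exponent bounds the decay of the error probability with delay on symmetric channels without feedback \cite{Sahai}. That bound does not determine the AoI penalty, because a status update system has no prescribed rate. It may skip updates, protect them unequally, and share redundancy among them. We know of no earlier characterization of the minimum exponential penalty over all codes for long updates without feedback.

In this paper, we give such a characterization at the level of the growth rate in the update size $L$. Theorem~\ref{th:ach} analyzes a one-packet-at-a-time scheme. Theorem~\ref{th:main}, our main result, shows that this scheme has the optimal growth rate among all causal codes on the channels of Section~\ref{sec:model}, provided that $\alpha$ satisfies the conditions \eqref{eq:mild}. Thus the interpretation in \cite{Tang} becomes an equation: it is optimal to signal at the rate whose error exponent is $\alpha$. The conditions hold at the signal-to-noise ratio (SNR) and the value $\alpha=0.002$ used in \cite{Tang}. Theorem~\ref{th:layer} shows that the conclusion can fail for large $\alpha$.

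\section{System Model and Average AoI Penalty}\label{sec:model}

\subsection{System Description}

Time is slotted, with one channel use per slot, and information is measured in nats. The statuses $U_1,U_2,\ldots$ are independent and uniform on $\lceil e^L\rceil$ values. At the start of slot $t$, the update $U_t$ is generated with probability $1-e^{-\lambda}$, independently of everything else. This is a slotted Poisson source, and $\lambda=\infty$ gives generation at will.

A \emph{scheme} consists of an encoder and a decoder, which may share randomness. The input $X_t$ is an arbitrary function of the updates generated up to slot $t$ and their generation times. There is no feedback. After each slot, the decoder may issue one \emph{report} $(j,a)$ based on the outputs $Y^t$ so far. The report is correct if an update was generated in slot $j\le t$ and $U_j=a$. As in \cite{Tang,Wegener}, wrong reports do not refresh the age. The decoder may be told which of its reports were correct.

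The channel $W$ has capacity $C$ and is one of the following:
\begin{enumerate}
\item A discrete memoryless channel (DMC) with finite alphabets $\mathcal X,\mathcal Y$ that is symmetric in the sense of \cite[Sec.~4.5]{Gallager} and has dispersion $V>0$.
\item The additive white Gaussian noise (AWGN) channel with unit noise variance and SNR $\gamma$. The slots are divided into groups of $b=\lceil\sqrt L\rceil$, and the input energy in each group is at most $b\gamma$.
\end{enumerate}

\subsection{Formulation of AoI Penalty}

Let $u(t)$ be the largest time stamp in a correct report issued by slot $t$, with $u(t)=0$ if there is none. The AoI is $\Delta(t)=t-u(t)$. For $\alpha,\beta>0$, the average AoI penalty is $\beta(J-1)$, where
\begin{align}
J=\limsup_{T\to\infty}\frac1T\sum_{t=1}^T\E\left[e^{\alpha\Delta(t)}\right].
\end{align}
We write $J^*(L)$ for the infimum of $J$ over all schemes. All other parameters are fixed as $L\to\infty$.

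\subsection{Channel Parameters}

Let $E_0(\theta)$ be Gallager's function and $E(r)$ the sphere-packing exponent \cite[Chs.~5 and 7]{Gallager}. The function $E_0$ is smooth, increasing, and strictly concave, with $E_0(0)=0$, $E_0'(0)=C$, and $E_0''(0)=-V$. At $r=E_0'(\theta)$, we have $E(r)=E_0(\theta)-\theta r$. Thus $E$ is convex and decreasing on $(R_\infty,C]$, where $R_\infty=E_0'(\infty)$. The critical rate is $R_{\rm cr}=E_0'(1)$. We use two standard facts.

\emph{Random coding.} Consider a random codebook with $e^{L+O(\ln L)}$ codewords of length $O(L)$. For $\theta\in[0,1]$ and every message, maximum likelihood decoding from the first $i$ outputs fails with probability at most
\begin{align}\label{eq:rc}
\exp\{\theta L-iE_0(\theta)+\kappa\},\qquad 0\le\kappa=o(L),
\end{align}
uniformly in $i$. The ensemble does not depend on $\theta$. For the DMC, its symbols are independent and uniform \cite[Sec.~5.6]{Gallager}. For the AWGN channel, each group is drawn independently from the shell-constrained Gaussian law of \cite[Secs.~7.3--7.4]{Gallager}. This costs a factor $O(b)$ per group, and ignoring an incomplete group costs $e^{O(b)}$.

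\emph{Test channels.} There is a continuous family $W_r$, $r\in(R_\infty,C]$, such that $W_C=W$, the capacity of $W_r$ is $r$, and its divergence from $W$ is $E(r)$ per slot. For the DMC and $r=E_0'(\theta)$, it is
\begin{align*}
W_r(y|x)\propto W(y|x)^{\frac1{1+\theta}}\Big(\sum_{x'}W(y|x')^{\frac1{1+\theta}}\Big)^{\theta},
\end{align*}
and the divergence is the same for all $x$ by symmetry. For the AWGN channel, let $\sin\phi=e^{-r}$ with $0<\phi<\pi/2$, and let $\chi>0$ solve $\chi^2-\sqrt\gamma\,\chi\cos\phi=1$. Then $W_r$ multiplies the input by $\chi\cos\phi/\sqrt\gamma$ and adds noise of standard deviation $\chi\sin\phi$. At input power $\gamma$, its divergence is $(\gamma-\sqrt\gamma\,\chi\cos\phi)/2-\ln(\chi\sin\phi)$, which is Shannon's expression for $E(r)$ \cite{Shannon}.

We now define $R$, $\rho$, $r_0$, and $d$ by
\begin{align}
E(R)=E_0(\rho)=\alpha,\quad r_0=E_0'(\rho),\quad d=C-R,
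\end{align}
and we put
\begin{align}
\Gamma(\alpha)=\frac{\alpha}{R}+\rho.
\end{align}
If $R=E_0'(\theta_R)$, then $E_0(\theta_R)=\alpha+\theta_RR>\alpha$. Hence $\rho<\theta_R$ and $R<r_0<C$. Also, $\alpha-E(r_0)=\rho r_0$.

Let $\overline W$ be a channel of which every $W_r$ with $R-d/3\le r\le C$ is a degraded version, and let $\overline C\ge C$ be its capacity. For the AWGN, binary symmetric, and erasure channels, we take $\overline W=W$. We call $\alpha$ \emph{mild} if $R\ge R_{\rm cr}$, $R-d/3>R_\infty$, and
\begin{align}\label{eq:mild}
E\Big(R-\frac d3\Big)\le2\alpha,\qquad \overline C\Big(\frac7R+\frac4{r_0}\Big)<12.
\end{align}

Every sufficiently small $\alpha>0$ is mild. Indeed, $E(r)\sim(C-r)^2/(2V)$ near $C$, so $R,r_0\to C$ and $E(R-d/3)/\alpha\to16/9$. For a general symmetric DMC, we have $W_r\ge(1-\nu)W$ entrywise on the required range, with $\nu\to0$. Let $\overline W$ reveal the input with probability $\nu$ and act as $W$ otherwise. Then $\overline C\le C+\nu\ln|\mathcal X|$, so the second expression in \eqref{eq:mild} tends to $11$.

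\section{Analysis of Minimum Average AoI Penalty}

We first analyze a periodic version of the NPOB strategy in which the receiver decodes after every symbol, as in incremental redundancy schemes \cite{Yates}.

\begin{Theorem}\label{th:ach}
If $0<\alpha\le E(R_{\rm cr})$ and $\lambda\in(\alpha,\infty]$, then $\ln J^*(L)\le\Gamma(\alpha)L+o(L)$.
\end{Theorem}

\begin{IEEEproof}
Here $\rho<\theta_R\le1$. Choose a blocklength $M=L/R+o(L)$, divisible by $b$, with $\theta_RRM\ge\theta_RL+\kappa+1$. Block $k\ge1$ occupies slots $kM+1,\ldots,(k+1)M$. It carries the newest update generated in a slot $kM+1-\ell$ with $0\le\ell<M$, together with the lag $\ell$. If there is no such update, it carries a dummy message and counts as failed. Each block uses an independent random codebook. After every slot, the receiver reports its maximum likelihood estimate for the current block.

Different blocks are independent. The lag equals $\ell$ with probability at most $e^{-\lambda\ell}$, so averaging $e^{\alpha\ell}$ costs at most $B=1/(1-e^{\alpha-\lambda})$. A dummy is sent with probability $e^{-\lambda M}$, which is at most $e^{-\alpha M-1}$ for large $L$. By \eqref{eq:rc} with $\theta=\theta_R$, a complete block fails with probability at most $2e^{-\alpha M-1}$. By \eqref{eq:rc} with $\theta=\rho$, the attempt after $i\le M$ symbols fails with probability at most $2e^{\rho L+\kappa-\alpha i}$.

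Let $t=kM+i$ with $1\le i\le M$. If the current attempt succeeds, then $\Delta(t)\le i+\ell$. If it fails and exactly $l$ complete blocks have failed since the last successful one, then $\Delta(t)\le i+(l+1)M+\ell$, where $\ell$ is the lag of that successful block. This bound holds with $\ell=0$ if no block has succeeded. Therefore,
\begin{align*}
\E\left[e^{\alpha\Delta(t)}\right]\le Be^{\alpha M}+2Be^{\rho L+\kappa+\alpha M}\sum_{l\ge0}(2/e)^l,
\end{align*}
which is $e^{\Gamma(\alpha)L+o(L)}$.
\end{IEEEproof}

We next prepare the converse. It replaces the true channel by test channels and reveals earlier updates to the receiver, two devices also used in \cite{Sahai}.

Consider a window of $n=\lfloor KL\rfloor$ slots, where $K$ is a constant. Until the end of the proof of Theorem~\ref{th:main}, we place the $i$th slot of the window at time $i/L$ and index updates and outputs by these times. A \emph{test} consists of an interval $(g,t]\subseteq(0,K]$ and a rate profile $r(\cdot)$. The profile equals $C$ outside $(g,t]$. Inside, it has at most four constant pieces, with values in $[R-d/3,C]$. Under the test, the slot at time $v$ uses the channel $W_{r(v)}$. The \emph{gain} of the test is
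\begin{align}
\int_g^t\big(\alpha-E(r(v))\big)\,dv.
\end{align}
It is the exponent of the penalty built up over $(g,t]$, minus the exponent that must be paid for $W$ to imitate the test channels. We also define
\begin{align}
\iota(j,t)=\frac1L I(U_j;Y^t\mid U_{<j}).
\end{align}

\begin{Lemma}\label{lem}
Fix $K$ and $\Gamma_1>\Gamma_0$, and suppose that schemes with $J\le e^{\Gamma_0L}$ exist along a sequence $L\to\infty$. Along this sequence, there are a deterministic causal encoder on the window, a joint law for its updates, and $\zeta=o(1)$ with the following property. Under every test on $(g,t]$ with gain at least $\Gamma_1$, some $j\in(g,t]$ satisfies $\iota(j,t)\ge1-\zeta$. For the AWGN channel, the encoder obeys the power constraint.
\end{Lemma}

\begin{IEEEproof}
\emph{Choice of window.} Some window of $n$ slots has $\E[\sum e^{\alpha\Delta}]\le2ne^{\Gamma_0L}$, where the sum is over its slots. Fix the randomness of the scheme, the generation pattern, and all earlier statuses and outputs so that this bound holds conditionally. The encoder is now a deterministic causal function of the status vector $\mathbf U$ in the window, which is still uniform.

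Let $F(g,t)$ be the event that no correct report stamped in $(g,t]$ is issued by time $t$. On this event, the age at time $t$ is at least $(t-g)L-1$ slots. By Markov's inequality, at least half of the vectors $\mathbf u$ satisfy
\begin{align}\label{eq:markov}
\Pr[F(g,t)\mid\mathbf u]\le4ne^{\alpha}e^{(\Gamma_0-\alpha(t-g))L}
\end{align}
for all $g<t$. Call these vectors good.

\emph{Change of measure.} Fix a large integer $N$ and $r_-\in(R_\infty,R-d/3)$, and divide $(0,K]$ into $N$ equal cells. A \emph{grid test} has its endpoints on cell boundaries and has gain at least $\Gamma_2=(\Gamma_0+\Gamma_1)/2$. Its rate is $C$ outside its interval, and on each cell inside it is a constant $C-k/N\ge r_-$ with $k\ge0$ an integer. The number of grid tests does not depend on $L$.

Given $\mathbf u$, the divergence of the output law under a grid test from that under $W$ is at most $(\alpha(t-g)-\Gamma_2)L+o(L)$. For any event $F$ and laws $P,P'$, data processing gives $P'(F)\ln(1/P(F))\le D(P'\|P)+\ln2$. Hence, by \eqref{eq:markov}, for good $\mathbf u$ the probability of $F(g,t)$ under the grid test is at most
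\begin{align*}
\frac{\alpha(t-g)-\Gamma_2+o(1)}{\alpha(t-g)-\Gamma_0-o(1)}\le1-c
\end{align*}
for a constant $c>0$ and large $L$.

Run the decoder up to time $t$ while telling it that every report stamped after $g$ is wrong. Its reports form a list $\mathcal L$ of size at most $n$, determined by $(U_{\le g},Y^t)$. This run agrees with the true run up to the first correct report stamped after $g$. So, for each good $\mathbf u$ and each grid test, some $j\in(g,t]$ satisfies
\begin{align}\label{eq:list}
\Pr[(j,u_j)\in\mathcal L\mid\mathbf u]\ge c/n
\end{align}
under that test.

\emph{Choice of law.} By the pigeonhole principle, there is a set of good vectors, of probability $e^{-O(\ln L)}$, on which the index $j$ in \eqref{eq:list} depends only on the grid test. Let $\mathbf U$ be uniform on this set. Its entropy is within $O(\ln L)$ of the maximum, so for every $j$,
\begin{align}\label{eq:ent}
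H(U_j\mid U_{<j})\ge L-O(\ln L).
\end{align}

\emph{From lists to entropy.} Take any test on $(g,t]$ with profile $r$ and gain at least $\Gamma_1$. Let $(g',t']$ be the union of the cells inside $(g,t]$. On each such cell, let $r'$ be the largest grid rate not exceeding $\min r-1/N$, the minimum being over the cell. For $N$ large, independently of the test, this defines a grid test. Let $j$ and $\mathcal L$ be its index and list. Given $U_{\le g'}$, let $A_a$ be the set of outputs up to $t'$ for which $(j,a)\in\mathcal L$. Each output lies in at most $n$ of these sets. We claim that, under $r$,
\begin{align}\label{eq:fano}
H(U_j\mid U_{\le g'},Y^{t'})\le(\zeta_N+o(1))L,
\end{align}
uniformly over tests, where $\zeta_N\to0$ as $N\to\infty$.

For the DMC, we use blowing-up \cite{AGK}. Let $Y'$ be the output up to $t'$ under $r'$, and let $\widetilde Y$ be a nearest point of $A_{U_j}$, at Hamming distance $f$. Given $\mathbf u$, McDiarmid's inequality gives $c/n\le\Pr[f=0]\le e^{-2(\E f)^2/n}$, so $\E f=o(n)$. The profiles $r$ and $r'$ differ by at most $2/N$ outside a bounded number of cells. We can therefore couple the outputs so that $Y^{t'}$ and $\widetilde Y$ differ in at most $\nu n$ positions on average, where $\nu=\nu_N+o(1)$ and $\nu_N\to0$. Fano's inequality in each coordinate gives
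\begin{align*}
H(\widetilde Y\mid Y^{t'})\le n\big(h(\nu)+\nu\ln|\mathcal Y|\big),
\end{align*}
where $h$ is the binary entropy. Since $H(U_j\mid U_{\le g'},\widetilde Y)\le\ln n$, \eqref{eq:fano} follows.

For the AWGN channel, we follow the method of \cite{Liu}. Let $Z,Z'$ be independent standard Gaussian vectors and let $0<\sigma<1$. Borell's reverse hypercontractive inequality \cite{Borell} implies, for every measurable set $A$,
\begin{align}\label{eq:borell}
\E\ln\Pr\big[\sigma Z+\sqrt{1-\sigma^2}Z'\in A\,\big|\,Z\big]\ge\frac{\ln\Pr[Z\in A]}{1-\sigma^2}.
\end{align}
Rescale the coordinates so that the output under $r'$ is $\mathbf v+Z$, where $\mathbf v$ is determined by $\mathbf u$. Put $\sigma=e^{-1/N}$, $Y''=\mathbf v/\sigma+Z$, and $\varphi_a(y)=\Pr[\sigma y+\sqrt{1-\sigma^2}Z'\in A_a]$. Then $\sum_a\varphi_a\le n$. By \eqref{eq:list} and \eqref{eq:borell} with $A=A_{u_j}-\mathbf v$,
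\begin{align*}
H(U_j\mid U_{\le g'},Y'')\le\E\ln\frac{n}{\varphi_{U_j}(Y'')}=O(\ln L).
\end{align*}
Amplifying the signal by $1/\sigma$ raises the capacity by at most $1/N$. Hence, on $(g',t']$, $Y''$ is a degraded version of the output under $r$. Given $U_{\le g'}$, the outputs up to $g'$ are independent of all later updates and outputs. This proves \eqref{eq:fano}.

Since $j>g'$ and $t\ge t'$, \eqref{eq:ent} and \eqref{eq:fano} give $\iota(j,t)\ge1-\zeta_N-o(1)$. Letting $N$ grow slowly with $L$ completes the proof.
\end{IEEEproof}

We then prove the main result. A code that beats $\Gamma(\alpha)$ must deliver updates at spacings below $L/R$ slots. We show that three consecutive ones can then be blocked together by a test of excessive gain, however the code shares redundancy among them. The test is built backwards in time.

\begin{Theorem}\label{th:main}
For either channel of Section~\ref{sec:model}, every mild $\alpha$, and every $\lambda\in(\alpha,\infty]$,
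\begin{align}
\lim_{L\to\infty}\frac1L\ln J^*(L)=\frac\alpha R+\rho.
\end{align}
\end{Theorem}

\begin{IEEEproof}
By Theorem~\ref{th:ach}, only the lower bound remains. Put $m=1/R$ and $s=1/r_0$. By \eqref{eq:mild}, $7m+4s<12/\overline C$. Since $s\ge1/C\ge1/\overline C$, it follows that
\begin{align}\label{eq:cons}
7m+3s<\frac{11}{\overline C},\qquad 3m+s<\frac5{\overline C},\qquad R>7d.
\end{align}
Suppose that $J\le e^{\Gamma_0L}$ along a sequence, with $\Gamma_0<\alpha m+\rho$. Fix $\varepsilon\in(0,s)$ such that $\Gamma_1=\rho+\alpha(m-2\varepsilon)>\Gamma_0$. Put $s'=s-\varepsilon$ and $\mu=r_0\varepsilon$. Then
\begin{align}\label{eq:tail}
r_0s'=1-\mu,\qquad s'\big(\alpha-E(r_0)\big)\ge\rho-\alpha\varepsilon.
\end{align}
Apply Lemma~\ref{lem} with a large constant $K$, and take $L$ large. We say that update $j$ is \emph{delivered by} $t$ if $\iota(j,t)\ge1-\zeta$. We use three properties of $\iota$.

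(P1) The value $\iota(j,t)$ is nonnegative, nondecreasing in $t$, and continuous in the rates. It depends only on the profile over $[j,t]$. The last fact holds because there is no feedback: given $U_{<j}$, outputs before $j$ are independent of the remaining updates and outputs.

(P2) By the chain rule and the same independence,
\begin{align*}
\sum_{g\le j\le t}\iota(j,t)=\frac1LI(U_{[g,t]};Y_{[g,t]}\mid U_{<g})\le\int_g^tr+o(1).
\end{align*}

(P3) Replacing every channel by $\overline W$ can only increase $\iota$. Over $\overline W$, (P2) holds with $r=\overline C$.

\emph{Step 1: A chain of delivered updates.} From any time $g$, consider the test with rate $C$ for a duration $m-\varepsilon$, followed by rate $r_0$ for a duration $s'$. By \eqref{eq:tail}, its gain is at least $\Gamma_1$, so it delivers an update. By (P2) and \eqref{eq:tail}, that update is not in the second piece. Hence some update in $(g,g+m-\varepsilon]$ is delivered over $\overline W$ by $g+m+s'$.

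Iterating gives a chain of update times $g_j$, in which $g_{j+1}$ is delivered over $\overline W$ by $g_j+m+s'$. Write
\begin{align*}
m_j=g_{j+1}-g_j,\qquad \eta_j=m-m_j\ge\varepsilon.
\end{align*}
The $k+2$ updates $g_j,\ldots,g_{j+k+1}$ are all delivered over $\overline W$ by $g_{j+k}+m+s'$. By (P3), for $k\in\{1,3\}$,
\begin{align}\label{eq:count}
\eta_j+\cdots+\eta_{j+k-1}\le(k+1)m+s-\frac{k+2}{\overline C},
\end{align}
where replacing $s'$ by $s$ absorbs the $o(1)$ terms.

\emph{Step 2: Choice of location.} Start in the middle of the chain, and move to a neighboring index whenever its $\eta$ exceeds $3/2$ times the current one. Since $\varepsilon\le\eta_j<m$, this stops within $\log_{3/2}(m/\varepsilon)$ moves. A constant $K$ therefore suffices to keep us away from the ends of the chain. Relabel the final index as $1$. Then
\begin{align}\label{eq:loc}
\eta_0\le\tfrac32\eta_1,\qquad\eta_2\le\tfrac32\eta_1.
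\end{align}
By \eqref{eq:count} with $k=1$ and \eqref{eq:mild}, we have $\eta_j<m/4$ and $m_j>3m/4$ for $j=0,1,2$. Adding the bound for $k=3$ to twice the bound on $\eta_2$, and using \eqref{eq:cons}, gives
\begin{align}\label{eq:sum}
\eta_0+\eta_1+3\eta_2\le8m+3s-\frac{11}{\overline C}<m.
\end{align}

Put $t_1=g_3+s'$ and $t_2=t_1+\eta_2=g_2+m+s'$. We claim:
\begin{quote}
($*$) Under any test, the only updates after $g_0$ that can be delivered by $t_2$ are $g_1$, $g_2$, and $g_3$.
\end{quote}
Any other one would join $g_0,\ldots,g_3$ as a fifth update delivered over $\overline W$ by $t_2$. Since $t_2-g_0\le3m+s$, this would contradict (P3) and \eqref{eq:cons}.

Let $r^{y,x}$ be the profile that equals $y$ on $[g_1,g_2)$, $x$ on $[g_2,g_3)$, $r_0$ on $[g_3,t_1]$, and $C$ elsewhere.

\emph{Step 3: Blocking $g_3$.} The test $r^{C,C}$ on $(g_2,t_2]$ has gain at least $\alpha m+\rho-\alpha\varepsilon>\Gamma_1$. By ($*$), it delivers $g_3$. By (P1), this remains true for all $x$ and $y$. Together with (P2) and \eqref{eq:tail}, we obtain
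\begin{align}\label{eq:g3}
\iota(g_3,t_2)\ge1-\zeta,\qquad\iota(g_3,t_1)\le1-\mu+o(1).
\end{align}

\emph{Step 4: Blocking $g_2$.} Let $x=R+d\xi/m_2$ with $\xi\in[-\eta_2,\eta_1]$. This rate is allowed, since $|\xi|/m_2<1/3$. Using $Rm_2=1-R\eta_2$, we find
\begin{align}\label{eq:cap2}
\int_{g_2}^{t_2}r^{y,x}=2-\mu+d(\eta_2+\xi).
\end{align}
At $\xi=-\eta_2$, (P2) and \eqref{eq:g3} give $\iota(g_2,t_2)\le1-\mu+o(1)$.

The convexity of $E$, the values $E(R)=\alpha$ and $E(C)=0$, and the first condition in \eqref{eq:mild} give
\begin{align}\label{eq:conv}
\alpha-E(R+dz)\ge\alpha\min\{z,3z\},\quad -\tfrac13\le z\le1.
\end{align}
Thus, at $\xi=\eta_1$, the test $r^{C,x}$ on $(g_1,t_1]$ has gain at least $\alpha m_1+\alpha\eta_1+\rho-\alpha\varepsilon>\Gamma_1$. By ($*$) and \eqref{eq:g3}, it delivers $g_2$, so $\iota(g_2,t_2)\ge1-\zeta$.

By continuity, we can fix $\xi\in[-\eta_2,\eta_1]$ such that
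\begin{align}\label{eq:g2}
\iota(g_2,t_2)=1-\mu/2.
\end{align}
By (P1), this holds for all $y$. Update $g_2$ is now undelivered, but it uses almost a full unit of the budget in (P2).

\emph{Step 5: Blocking $g_1$.} Let $y=R+d\xi'/m_1$, where
\begin{align*}
\xi'=\min\Big\{m_1,\ \frac Rd\eta_1-\eta_2-\xi\Big\}.
\end{align*}
By \eqref{eq:cons} and \eqref{eq:loc}, $\xi'>0$, so $R<y\le C$. Moreover, $m_1y\le1-d(\eta_2+\xi)$. With \eqref{eq:cap2}, this gives $\int_{g_1}^{t_2}r^{y,x}\le3-\mu$. Hence (P2), \eqref{eq:g3}, and \eqref{eq:g2} give
\begin{align*}
\iota(g_1,t_2)\le1-\mu/2+o(1).
\end{align*}

\emph{Step 6: Contradiction.} Under $r^{y,x}$, none of $g_1,g_2,g_3$ is delivered by $t_1$. By ($*$), no update in $(g_0,t_1]$ is. So the test $r^{y,x}$ on $(g_0,t_1]$ has gain below $\Gamma_1$. By \eqref{eq:tail} and \eqref{eq:conv}, its gain is at least
\begin{align*}
\alpha m_0+\alpha\xi'+\alpha\min\{\xi,3\xi\}+\rho-\alpha\varepsilon.
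\end{align*}
Since $\min\{\xi,3\xi\}\ge\xi-2\eta_2$, we conclude that
\begin{align*}
\xi'+\xi-2\eta_2<\eta_0.
\end{align*}
If $\xi'=m_1$, then $\xi\ge-\eta_2$ gives $m<\eta_0+\eta_1+3\eta_2$, contrary to \eqref{eq:sum}. Otherwise, $R>7d$ gives $7\eta_1<\eta_0+3\eta_2$, whereas \eqref{eq:loc} gives $\eta_0+3\eta_2\le6\eta_1$. Both cases are impossible, which completes the proof.
\end{IEEEproof}

The two terms in Theorem~\ref{th:main} have separate origins. The term $\alpha/R$ is the price of spacing updates widely enough to control runs of failures. The term $\rho$ is the price of waiting for the current update to become decodable. Expanding $E$ and $E_0$ gives
\begin{align}
\Gamma(\alpha)=\frac{2\alpha}C+\frac{\sqrt{2V}}{C^2}\alpha^{3/2}+O(\alpha^2),\qquad\alpha\to0.
\end{align}

Theorem~\ref{th:main} also shows what the NPNB and NPOB strategies lose. With blocklength $M$, their penalty is finite only if the block error rate is below $e^{-\alpha M}$ \cite{Tang}. By the sphere-packing bound, this forces $M\ge(1-o(1))L/R$. They decode only at the end of a block, so the age reaches $2M-O(1)$ before each delivery. Their growth rate is therefore at least $2\alpha/R$. This exceeds $\Gamma(\alpha)$, since $\rho<\alpha/r_0<\alpha/R$.

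We further show that Theorem~\ref{th:main} cannot hold for all $\alpha$. The construction divides each channel symbol among codes of different rates, as in priority encoding transmission \cite{Albanese}.

\begin{Theorem}\label{th:layer}
Fix $\delta\in(0,1)$, and let $\lambda=\infty$ and $\alpha=\ln(1/\delta)-\omega$. For small $\omega>0$, there is an alphabet size $q=q(\omega)$ such that, on the $q$-ary erasure channel with erasure probability $\delta$,
\begin{align}
\limsup_{L\to\infty}\frac1L\ln J^*(L)&=O\Big(\ln\frac1\omega\Big),\label{eq:lay}\\
\Gamma(\alpha)&=\Omega\Big(\frac1{\omega\ln(1/\omega)}\Big),\label{eq:pack}
\end{align}
as $\omega\to0$. The implied constants depend only on $\delta$.
\end{Theorem}

\begin{IEEEproof}
Let $G=1+\lceil\log_2(4/\omega)\rceil$, $Q=\lceil2/(\delta\omega)\rceil$, and $q=Q^G$. View each input as $G$ symbols from an alphabet of size $Q$, one for each layer. Layer $i$ divides time into consecutive blocks of $M_i=2^{i-1}\lceil L\rceil$ slots, starting from slot $1$. Each block carries the update generated in its first slot. It is decoded from its own symbols and reported within $G$ slots of its end.

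The $Q$-ary erasure channel has $E_0(1)=-\ln(\delta+(1-\delta)/Q)\ge\alpha+\omega/2$. Put $\alpha'=\alpha+\omega/4$. By random coding, layer $i$ has a code with error probability at most
\begin{align*}
e^{L-(\alpha+\omega/2)M_i}\le e^{L-\alpha'M_i}.
\end{align*}
For the top layer, $M_G\ge4L/\omega$ improves this to $e^{-\alpha'M_G}$.

If $\Delta(t)\ge D$, then every block inside slots $t-D+1,\ldots,t-G$ has failed. Among these blocks, take those that are maximal under inclusion. They are disjoint and cover at least $D-G-2M_1$ slots. At most two of them belong to each layer below the top. They carry distinct updates, so they fail independently. Thus
\begin{align*}
\Pr[\Delta(t)\ge D]\le e^{2GL-\alpha'(D-G-2M_1)}.
\end{align*}
Since $\alpha'>\alpha$, summing over $D$ gives $\ln J\le2(G+\alpha')L+O(1)$ as $L\to\infty$. This proves \eqref{eq:lay}.

With $z=R/\ln q$, the equation $E(R)=\alpha$ reads $h(z)+z\ln\frac{1-\delta}\delta=\omega$. Hence $z\sim\omega/\ln(1/\omega)$. Since $\ln q=\Theta(\ln^2(1/\omega))$ and $\Gamma(\alpha)\ge\alpha/R$, \eqref{eq:pack} follows.
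\end{IEEEproof}

\section{Numerical Results}

Table~\ref{tab} evaluates the conditions \eqref{eq:mild} and the growth rates for the AWGN channel with $\gamma=3$ and for the binary erasure channel (BEC) with erasure probability $0.1$. In all three cases, $R>R_{\rm cr}$ and $R_\infty=0$, so $\alpha$ is mild. The first column uses the SNR and the penalty exponent of \cite{Tang}.

\begin{table}[h]
\centering
\caption{Mildness conditions and growth rates per nat}\label{tab}
\begin{tabular}{lccc}
\hline
 & AWGN & BEC & BEC\\
\hline
$\alpha$ & 0.002 & 0.01224 & 0.02947\\
$R/C$ & 0.939 & 0.944 & 0.911\\
$E(R-d/3)/\alpha$ & 1.8 & 1.7 & 1.7\\
$C(7/R+4/r_0)$ & 11.47 & 11.42 & 11.70\\
$\Gamma(\alpha)$ & 0.00596 & 0.0404 & 0.0992\\
$2\alpha/R$ & 0.00615 & 0.0415 & 0.1037\\
\hline
\end{tabular}
\end{table}

The last two rows differ by $3$ to $5$ percent. Early decoding removes this gap, and by Theorem~\ref{th:main} nothing further can be gained in the growth rate. These figures are limits as $L\to\infty$, and the best rate at a given finite $L$ may differ from $R$.

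\section{Conclusion}

This paper determined the growth rate of the minimum exponential AoI penalty over all causal codes without feedback. The result holds for mild $\alpha$ and $\lambda>\alpha$, on symmetric DMCs with positive dispersion and on the AWGN channel with a short-term power constraint. In this range, it is optimal to send one packet at a time at the rate whose error exponent equals $\alpha$ and to decode as symbols arrive. For steep penalties on large-alphabet erasure channels, layering does far better. The conditions \eqref{eq:mild} are only sufficient, and we have not located the value of $\alpha$ at which single packets cease to be optimal.

\end{document}
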